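# The Delay Cost of Unknown Arrival Rates in Backlog-Based Energy Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— The drift-plus-penalty algorithm comes within $O(1/V)$ of minimum average power with $O(V)$ backlog, using only the current backlogs and channel state. We ask whether another rule with the same information can do better. We treat single hop networks of $L$ links with i.i.d. channels, bounded i.i.d. arrivals whose law has an absolutely continuous part, and a smooth, strongly convex minimum power function. We prove a Kraft-type inequality for all such rules. It shows that an $O(1/V)$ power gap with $o(V)$ backlog is possible only on a null set of arrival rates. When arrivals have a density, the constant in the inequality cannot be improved, and on a single link drift-plus-penalty with a constant offset is asymptotically Pareto optimal. If exactly $d\ge 1$ of the $L$ rates are unknown and the arrival covariance is uniformly nonsingular, the optimal worst-case backlog is $\Theta(V^{(L+d)/2L})$. The rule attaining this order stores an estimate of the unknown rates in the queues of the other links.**

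***Index Terms*— Stochastic Optimization, Queueing Analysis, Energy-Delay Tradeoff, Converse Bounds, Optimal Transport**

## I. Introduction

A wireless transmitter saves energy by letting data wait. The Energy-Efficient Control Algorithm (EECA) of Neely [1], now usually called drift-plus-penalty, exceeds minimum average power by $O(1/V)$ and has average backlog $O(V)$, where $V$ is a design parameter. It keeps no record of the past and does not know the arrival rates. As observed in [1], its backlog takes the place of a Lagrange multiplier that would otherwise be computed from the statistics. The queue therefore has two jobs: it absorbs fluctuations, and it records what the controller needs to know about the traffic. We ask how much delay the second job must cost.

Call a policy a *backlog rule* if its decision depends only on the current backlogs and channel state. We allow arbitrary measurable and randomized rules. For single hop networks with a smooth, strongly convex minimum power function and bounded arrivals having an absolutely continuous part, we obtain three results.

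1. Each arrival rate vector occupies a definite volume of backlog space. This gives a Kraft-type inequality, and shows that the inverse proportionality between power gap and delay in [1] is unavoidable for backlog rules (Theorem 1).
2. When arrivals have a density, the constant in this inequality is exact. On one link, no backlog rule can asymptotically improve on EECA with an offset at a set of loads of positive measure without doing worse at other loads (Theorem 2).
3. When $d\ge1$ of the $L$ rates are unknown and the arrival covariance is uniformly nonsingular, the optimal backlog has order $V^{1/2+d/2L}$, with no logarithmic factor (Theorem 3).

Earlier converse bounds for this problem stop at the square root. Berry and Gallager [2] proved that a power gap $O(1/V)$ requires delay $\Omega(\sqrt V)$ on one link. Neely [3] extended the bound to downlinks and attained $O(\sqrt V\log V)$ without statistical knowledge, using auxiliary queues. Sukumaran and Mukherji [4] refined the bounds for monotone policies. Qu and Varma [5] obtained the exact square root order for a single queue with controlled arrivals. Each of these converses concerns one fixed traffic model, and so cannot detect the cost of serving many models with one rule.

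Huang and Neely [6] showed that the backlog under EECA concentrates near a Lagrange multiplier of size $\Theta(V)$. They removed this backlog by using virtual backlogs and dropping a few packets. Theorem 1 shows that some departure from backlog rules, as in [3] and [6], is necessary. Lower bounds for controllers with limited memory are also known in load balancing [7], by different methods.

Our converse is a Lyapunov drift argument whose Lyapunov function solves a Monge–Ampère equation determined by the rule. The device is related to Krylov's estimate for diffusions [8] and to transport proofs of the logarithmic Sobolev inequality [9]. The rule in Theorem 3 uses a repelling barrier of the kind in [5], together with the idea from finite memory learning [10] of making the correct hypothesis very hard to leave.

Section II gives an example. Section III proves the converse, Section IV shows that it is tight, and Section V treats partly known rates.

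## II. A Simple Example

Consider one link with rate function $\log(1+P)$ and a peak power limit. Arrivals have a density, mean $\lambda$ and variance $\sigma^2$. EECA transmits nothing until the backlog exceeds $V/2$, so this amount can be replaced by a fixed offset. To first order in $V$, the resulting rule has power gap at most $\sigma^2/2V$ and backlog $V(e^\lambda-1)/2$. Theorem 2 will show that this pair of curves cannot be improved.

The following count is heuristic, but it explains the exponents. For a gap of $1/V$, the service rate must usually be within about $V^{-1/2}$ of $\lambda$. Under so weak a restoring force, the backlog wanders over a set of length about $V^{1/2}$. Rates that differ by much more than $V^{-1/2}$ need different service, and hence nearly disjoint sets of backlogs. There are about $V^{1/2}$ such rates, so the total length is $V$.

Now add a second link whose rate is known. Each of the $V^{1/2}$ rates needs area $V$ in the backlog plane. The total area $V^{3/2}$ fits in a square of side $V^{3/4}$. Theorem 3 will show that this side is attainable, so adding the second link *reduces* the optimal total backlog from order $V$ to order $V^{3/4}$.

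## III. Single Hop Networks

We use the model of [1, Sec. III]. The $L$ backlogs start at zero and satisfy
$$U(t+1)=\max[U(t)-\mu(P(t),S(t)),0]+A(t).\tag{1}$$
Channel states $S(t)$ are i.i.d. on a finite set, each with positive probability. Power vectors lie in a compact set $\Pi\subset\mathbb R_+^L$, and $\mu\ge0$ is continuous in $P$.

Arrivals $A(t)$ are i.i.d. and independent of the channels. Their law is indexed measurably by its mean $\lambda$, which lies in a Borel set $\Gamma$. A backlog rule draws $P(t)$ from a distribution that depends only on $(U(t),S(t))$. Its designer may know everything except which $\lambda\in\Gamma$ is in force.

We write $|\cdot|$ for the Euclidean norm, $\Delta$ for one-step conditional drift, and $\overline Y=\limsup_T\frac1T\sum_{t<T}\mathbb E\,Y(t)$. The parameter $V$ ranges over the positive integers. The letters $c,C$ denote positive constants independent of $V$.

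### A. Minimum Power and Prices

Let $\Lambda$ be the capacity region. For $r\in\Lambda$, let $\Phi(r)$ be the least average power of a randomized, channel-dependent allocation with mean rate at least $r$. This function is convex and nondecreasing, and it is the minimum power for stability [1, Theorem 1].

Call $\lambda$ *regular* if it is interior to $\Lambda$ and $\Phi$ is $C^2$ near $\lambda$ with positive definite Hessian $H(\lambda)$. Its *price vector* is $p(\lambda)=\nabla\Phi(\lambda)$. We assume the following throughout.

*Property 1:* Every $\lambda\in\Gamma$ is regular.

*Property 2:* There are constants $K$ and $\alpha>0$ such that $|A|+|\mu|\le K$ always, and the law of $A$ has an absolutely continuous part of mass at least $\alpha$.

For the logarithmic rate curves of [1, Example 2] on one link with a large enough peak power, all but finitely many interior rates are regular. ON/OFF power sets have no regular rates. Property 2 holds, for example, when links independently receive Bernoulli packets of bounded, continuously distributed size. It stops the controller from using the fractional part of the backlog as an unlimited noiseless memory.

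Define $B_\lambda(r)=\Phi(r)-\Phi(\lambda)-p(\lambda)\cdot(r-\lambda)$. Uniformly for $\lambda$ in a compact set of regular rates and $r\in\Lambda$,
$$c|r-\lambda|^2\le B_\lambda(r)\le C|r-\lambda|^2,\qquad B_\lambda(r)\sim\tfrac12(r-\lambda)'H(\lambda)(r-\lambda)\ \text{ as } r\to\lambda.\tag{2}$$

*Lemma 1:* Let $\lambda$ be regular and $p=p(\lambda)$. Let $\chi_S$ be the maximum of $p\cdot y-\|P\|_1$ over $P\in\Pi$ and $0\le y\le\mu(P,S)$. All maximizers have the same $y$, denoted $\mu^*(S)$, and satisfy $y=\mu(P,S)$. Further, $\mathbb E\mu^*(S)=\lambda$ and $\mathbb E\chi_S=p\cdot\lambda-\Phi(\lambda)$.

*Proof:* Monotonicity and local strict convexity give $p>0$, so maximizers have $y=\mu(P,S)$. Choose a maximizer for each $S$. By the definition of $\Phi$, the mean of the chosen $y$ maximizes $p\cdot r-\Phi(r)$ over $\Lambda$, with value $\mathbb E\chi_S$. By (2), this mean is $\lambda$. Changing the choice in one state therefore cannot change $y$. □

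Define the positive definite noise covariance
$$\Sigma(\lambda)=\operatorname{Cov}(A)+\operatorname{Cov}(\mu^*(S)).$$

### B. A Kraft Inequality for Backlog Rules

Given rules indexed by $V$, define the *power gap* and *average backlog*
$$G_V(\lambda)=\overline{\|P\|_1}-\Phi(\lambda),\qquad D_V(\lambda)=\overline{\|U\|_1}.$$
By Little's Theorem, $D_V$ is proportional to average delay. The rules *have profile $(a,b)$* if $a>0$ and $b\ge0$ are finite Borel functions such that, for every $\lambda\in\Gamma$,
$$\limsup_{V\to\infty} VG_V(\lambda)\le a(\lambda),\qquad \limsup_{V\to\infty}D_V(\lambda)/V\le b(\lambda).$$

*Theorem 1: (Kraft Inequality)* If backlog rules have profile $(a,b)$, then for every $s>0$,
$$\alpha^{L/2}\int_\Gamma\Big(\frac{L}{4a(\lambda)}\Big)^{L}\det\big(H(\lambda)\Sigma(\lambda)\big)\,e^{-sb(\lambda)}\,d\lambda\ \le\ s^{-L}.\tag{3}$$

*Corollary 1:* For any backlog rules, the rates in $\Gamma$ at which both $G_V=O(1/V)$ and $D_V=o(V)$ form a Lebesgue null set. If the rules have a constant profile $(a,b)$, then
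$$ab\ \ge\ \frac{\sqrt\alpha\,L^2}{4e}\Big(\int_\Gamma\det(H\Sigma)\,d\lambda\Big)^{1/L}.$$

For the first claim, apply (3) to the set in question with $b=0$ and let $s\to\infty$. For the second, optimize over $s$.

### C. Performance Analysis

Let $r_V(u)\in\Lambda$ be the mean of the departure vector $\min[\mu(P,S),u]$ when the backlog is $u$. *This function does not depend on $\lambda$.* The next lemma shows that it must be close to $\lambda$ on a set of volume of order at least $V^{L/2}$.

*Lemma 2: (Volume of One Rate)* Fix $\lambda\in\Gamma$ and $a>0$. Let $s_V\to0$ be positive. Suppose that $\limsup VG_V(\lambda)\le a$ and $\limsup s_VD_V(\lambda)\le b<\infty$ along some sequence $V\to\infty$. Put
$$g(u)=\frac{\alpha LV}{2a}B_\lambda(r_V(u))+s_V\|u\|_1,\qquad N_V(\lambda)=\int_{\mathbb R_+^L}e^{-g(u)}du.$$
Then along this sequence,
$$\liminf V^{-L/2}N_V(\lambda)\ \ge\ e^{-b}\Big(\frac{\pi L}{4a}\Big)^{L/2}\det\Sigma\,\sqrt{\det H}.\tag{4}$$

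We use two published results.

- *Brenier–McCann* [11], [12]. Let $f$ and $\gamma$ be probability densities on $\mathbb R^L$, with $f$ of finite second moment and $\gamma$ supported in $\{|y|\le M\}$. There is a convex $M$-Lipschitz function $\psi$ whose gradient carries $f$ to $\gamma$. Almost everywhere on $\{f>0\}$ we have $f=\gamma(\nabla\psi)\det\nabla^2\psi$, where $\nabla^2\psi$ is the absolutely continuous part of the distributional Hessian.
- *Prokhorov's theorem* (see [13]). For i.i.d. vectors with finite covariance and a nonzero absolutely continuous part, the central limit theorem holds in total variation.

*Proof of Lemma 2:* **Step 1: a typical slot.** Finite average backlog and bounded increments imply $\mathbb E|U(T)|/T\to0$ [1, Appendix D]. Choose $T\ge V^2$ so large that this ratio is at most $V^{-2}$, and that the $T$-slot averages of expected power and backlog exceed their upper limits by at most $V^{-2}$.

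Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the system. Let $U,S,A,P$ and the departure vector $\tilde\mu$ refer to slot $\tau$, and put $r=r_V(U)$. Then $|\mathbb Er-\lambda|\le V^{-2}$ and $\mathbb E[\|P\|_1\mid U]\ge\Phi(r)$. By Lemma 1,
$$\mathbb EB_\lambda(r)\ \le\ \mathbb E\big[\chi_S-(p\cdot\tilde\mu-\|P\|_1)\big]\ \le\ \frac{a+o(1)}V.\tag{5}$$
The quantity in brackets is nonnegative. Compactness and the uniqueness in Lemma 1 now give
$$\tilde\mu-\mu^*(S)\to0\quad\text{in probability.}\tag{6}$$

**Step 2: the backlog has no fine structure.** Write $X\approx X'$ when the total variation distance between the two laws tends to zero with $V$. We claim that if $\zeta,\zeta'$ have fixed densities and are independent of $U$, then
$$U+\zeta\approx U+\zeta'.\tag{7}$$

We may take $\zeta,\zeta'$ independent of the whole system. Fix $n$. The law of $\tau+n$ is within $n/T$ of that of $\tau$. By (6), the vector $U(\tau+n)-U-\Xi_n$ tends to zero in probability, where $\Xi_n$ is a sum of $n$ i.i.d. copies of $A-\mu^*(S)$ and is independent of $U$. Since translation is continuous in $L^1$,
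$$U+\zeta\approx U(\tau+n)+\zeta\approx U+\Xi_n+\zeta,$$
and likewise for $\zeta'$. The distance between $\Xi_n+\zeta$ and $\Xi_n+\zeta'$ does not depend on $V$, and it tends to zero as $n\to\infty$ by Prokhorov's theorem. This proves (7).

Let $A^\circ$ be an independent vector with a density, such that the law of $A$ dominates $\alpha$ times the law of $A^\circ$. Put $U^\circ=U-\tilde\mu+A^\circ$, which has a density on $\mathbb R_+^L$. By (6) and (7), $U^\circ\approx U+\zeta$ for every $\zeta$ as above. The law of $U(\tau+1)$ dominates $\alpha$ times that of $U^\circ$, and $|U^\circ-U|\le K$. Hence (5) gives
$$\mathbb Eg(U^\circ)\le L/2+b+o(1).\tag{8}$$

**Step 3: the Lyapunov function.** Fix $M$ and $\eta>0$. Let $\gamma$ be the Gaussian density with mean zero and covariance $H$, conditioned on the ball $\{|y|\le M\}$. Let $\omega_M$ be the Gaussian mass of that ball. Let $\nabla\psi$ carry the density $e^{-g}/N_V$ on $\mathbb R^L_+$ to $\gamma$. Define
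$$Q=\nabla\psi'H^{-1}\nabla\psi,\qquad F=e^{(Q/2-g)/L}\,1_{\mathbb R_+^L}.$$
Both functions are bounded uniformly in $V$. The Monge–Ampère equation and the arithmetic-geometric mean inequality give, almost everywhere,
$$\operatorname{tr}(\Sigma\nabla^2\psi)\ge Lc_MN_V^{-1/L}F,\qquad\text{where } c_M^L=\omega_M(2\pi)^{L/2}\det\Sigma\sqrt{\det H}.$$

Let $\zeta$ have density proportional to $e^{-\eta|x|}$, and put $\Psi(u)=\mathbb E\psi(u+\zeta)$. The distributional Hessian of $\psi$ is a positive semidefinite measure with uniformly bounded mass on unit balls. Thus $\Psi$ is convex, $C^2$ and $M$-Lipschitz, and
$$\nabla^2\Psi(u+y)\succeq e^{-\eta|y|}\nabla^2\Psi(u),\qquad \operatorname{tr}(\Sigma\nabla^2\Psi(u))\ge Lc_MN_V^{-1/L}\,\mathbb EF(u+\zeta).\tag{9}$$

**Step 4: the drift.** Put $\xi=A-\tilde\mu$. By telescoping, $\mathbb E[\Psi(U+\xi)-\Psi(U)]\le MV^{-2}$. Taylor's formula and (9) give
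$$\tfrac12e^{-\eta K}\,\mathbb E[\xi'\nabla^2\Psi(U)\xi]\ \le\ \mathbb E[\nabla\Psi(U)\cdot(r-\lambda)]+MV^{-2}.\tag{10}$$
Let $q=\mathbb EQ(U^\circ)$, which is bounded.

By (6), $\mathbb E[\xi\xi'\mid U]\succeq e^{-\eta K}\Sigma$ with probability $1-o(1)$. As $F$ is bounded, (9) shows that the left side of (10) is at least
$$\tfrac12e^{-2\eta K}Lc_MN_V^{-1/L}\big(\mathbb EF(U+\zeta)-o(1)\big).$$
By Step 2, Jensen's inequality and (8),
$$\mathbb EF(U+\zeta)=\mathbb EF(U^\circ)+o(1)\ge e^{q/2L-1/2-b/L}-o(1).$$

On the right side of (10), the event $|r-\lambda|>V^{-1/4}$ contributes $O(V^{-3/4})$ by (2) and (5). Off this event, $(r-\lambda)'H(r-\lambda)\le(2+o(1))B_\lambda(r)$. Also
$$\mathbb E[\nabla\Psi(U)'H^{-1}\nabla\Psi(U)]\le\mathbb EQ(U+\zeta)=q+o(1).$$
By Cauchy–Schwarz and (5), the right side of (10) is at most $V^{-1/2}(\sqrt{2aq}+o(1))$.

Combine these bounds and use $\sqrt{q/L}\le e^{q/2L-1/2}$. This yields
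$$\liminf V^{-1/2}N_V^{1/L}\ge e^{-2\eta K}c_M\,e^{-b/L}\sqrt{L/8a}.$$
Letting $\eta\to0$ and $M\to\infty$ proves (4). □

*Proof of Theorem 1:* By Lusin's theorem and monotone convergence, it suffices to treat a compact $\Gamma_0\subset\Gamma$ on which $a$ is continuous. Define
$$w_V(\lambda)=\Big(\frac{\alpha LV}{4\pi a(\lambda)}\Big)^{L/2}\sqrt{\det H(\lambda)}.$$
Uniformly in $r\in\Lambda$,
$$\int_{\Gamma_0}w_V(\lambda)\exp\Big(-\frac{\alpha LV}{2a(\lambda)}B_\lambda(r)\Big)d\lambda\le1+o(1).$$
Indeed, by (2) the rates with $|\lambda-r|>V^{-1/4}$ contribute $o(1)$. On the remaining rates the integrand is a Gaussian density in $\lambda$, up to factors $1+o(1)$ in its coefficient and exponent.

Substitute $r=r_V(u)$, multiply by $e^{-s\|u\|_1/V}$, and integrate over $u$. With $s_V=s/V$ this gives
$$\int_{\Gamma_0}w_V(\lambda)N_V(\lambda)\,d\lambda\le(1+o(1))(V/s)^L.$$
Divide by $V^L$, and apply Fatou's lemma and Lemma 2 with $sb(\lambda)$ in place of $b$. The result is (3). □

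## IV. Optimality of Energy-Efficient Control

### A. EECA with a Price Map

Let $f_1,\dots,f_L$ be $C^1$ functions on $\mathbb R$ with $f_l(0)\ge0$ and with derivatives between two positive constants. Write $f(x)=(f_l(x_l))_l$.

*Algorithm EECA($f$):* In each slot, set $\hat p=f(U(t)/V)$ and choose $P\in\Pi$ to maximize $\hat p\cdot\mu(P,S(t))-\|P\|_1$.

The algorithm of [1] is the case $f_l(x)=2x$. An offset $f_l(0)>0$ plays the role of the place-holder bits used in [6].

*Theorem 2:* Suppose $\Gamma$ is open and $x(\lambda)=f^{-1}(p(\lambda))$ has positive entries on $\Gamma$. Define
$$a_f=\frac14\sum_l\Sigma_{ll}f_l'(x_l),\qquad a_0=\frac L4\Big(\det\Sigma\prod_lf_l'(x_l)\Big)^{1/L},\qquad b_f=\|x\|_1.$$

(a) EECA($f$) has profile $(a_f,b_f)$.

(b) Suppose also that $\alpha=1$ and that $x(\Gamma)$ is a subset of full measure of a simplex $\{x>0:\|x\|_1<x_{max}\}$. If any backlog rules have a profile with $a\le a_0$ and $b\le b_f$, then $a=a_0$ and $b=b_f$ almost everywhere.

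Under the hypotheses of (b), EECA($f$) is therefore asymptotically Pareto optimal whenever $a_f=a_0$. This equality holds exactly when $\Sigma$ is diagonal and $\Sigma_{ll}f_l'(x_l)$ is the same for all $l$. Two cases are of particular interest.

*Example 1:* For one link, $a_f=a_0$ always. Let $\Gamma$ be an interval of loads $(\lambda_0,\lambda_1)$, less finitely many nonregular points, on which $\Phi'$ is continuous and bounded. Take $f(x)=\Phi'(\lambda_0+)+2x$. Then EECA with this offset is Pareto optimal, with $a_f=\Sigma/2$. This covers Section II.

*Example 2:* Suppose the links do not interact and have independent arrivals and channels. Suppose $\Sigma_{ll}=\sigma_l^2(p_l)$ is continuous in the price of link $l$ and bounded away from zero. Solving $f_l'=1/\sigma_l^2(f_l)$ gives $a_f=a_0=L/4$. Hence the constant in (3) cannot be improved for any $L$.

### B. Performance Analysis

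We use the following form of Hajek's drift bound [14], proved in Appendix A.

*Lemma 3:* Let $Z(t)$ be adapted, with increments bounded by $K$ and $Z(0)$ fixed. Suppose $\Delta Z\le-h$ whenever $Z(t)>0$ and $t<\tau$, where $\tau$ is a stopping time and $0<h\le K$. Put $\theta=h/2K^2$.

(i) For $v>0$, $\Pr[Z(t)\ge v\text{ for some }t\le\min(T,\tau)]\le e^{-\theta v}(e^{\theta Z(0)}+2T)$.

(ii) If $\tau=\infty$, then $\limsup_t\mathbb Ee^{\theta Z(t)}\le4/(\theta h)$.

*Proof of Theorem 2:* (a) The concentration argument follows [6]. Fix $\lambda$, and let $r=\mathbb E[\mu\mid U]$. This vector maximizes $\hat p\cdot r-\Phi(r)$ over $\Lambda$, and the conditional mean power is $\Phi(r)$. By (2),
$$(\hat p-p)\cdot(r-\lambda)\ge\max_{r'\in\Lambda}\big[(\hat p-p)\cdot(r'-\lambda)-B_\lambda(r')\big]\ge c\min(|\hat p-p|^2,|\hat p-p|).\tag{11}$$

Define
$$J(u)=V\sum_l\int_{x_l}^{u_l/V}(f_l(v)-p_l)\,dv.$$
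The function $\sqrt{VJ(u)}$ is Lipschitz uniformly in $V$, and is comparable to both $|u-Vx|$ and $V|\hat p-p|$. For large $V$, the maximum in (1) can only decrease $J$. With $\xi=A-\mu$, Taylor's formula gives
$$\Delta J\le-(\hat p-p)\cdot(r-\lambda)+\frac1{2V}\sum_l\mathbb E[\xi_l^2f_l'(v_l)\mid U],\tag{12}$$
where $|v_l-U_l/V|\le K/V$.

Fix $\eta>0$. By (11), (12) and concavity of the square root, the drift of $\sqrt{VJ}$ is at most a negative constant whenever $\sqrt{VJ}>\eta V$ and $V$ is large. Apply Lemma 3(ii) to $\sqrt{VJ}-\eta V$. Since $\eta$ is arbitrary, $D_V/V\to\|x\|_1$, and the long run probability that $U/V$ is outside any fixed neighborhood of $x$ is exponentially small in $V$.

It follows that the average unused service is exponentially small. By Lemma 1 and compactness, it also follows that $\mu-\mu^*(S)\to0$ in long run probability. Averaging (12) therefore gives
$$\overline{(\hat p-p)\cdot(r-\lambda)}\le(2a_f+o(1))/V.$$
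For $\hat p$ near $p$ we have $\hat p=\nabla\Phi(r)$ with $r$ near $\lambda$, so $(\hat p-p)\cdot(r-\lambda)\sim2B_\lambda(r)$. Thus $\overline{B_\lambda(r)}\le(a_f+o(1))/V$. Finally,
$$G_V\le\overline{B_\lambda(r)}+\overline{p\cdot(r-\lambda)},\tag{13}$$
and the time average of $r-\lambda$ is the average unused service. This proves (a).

(b) The map $\lambda\mapsto x$ is injective, and $\det H\,d\lambda=\prod_lf_l'(x_l)\,dx$. Changing variables in (3) gives
$$\int_{\|x\|_1<x_{max}}(a_0/a)^Le^{-sb}\,dx\le\int_{\mathbb R_+^L}e^{-s\|x\|_1}dx.$$
Subtract the integral of $e^{-s\|x\|_1}$ over the simplex and multiply by $e^{sx_{max}}$. For $s\ge1$ we obtain
$$\int_{\|x\|_1<x_{max}}\big[(a_0/a)^Le^{b_f-b}-1\big]dx\le\int_{\|x\|_1\ge x_{max}}e^{-s(\|x\|_1-x_{max})}dx,$$
with both integrals taken in the positive orthant. The left integrand is nonnegative, and the right side tends to zero as $s\to\infty$. □

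## V. Partly Known Arrival Rates

Now let $\Gamma$ be a compact box in which $\lambda_1,\dots,\lambda_d$ range over intervals of positive length and $\lambda_{d+1},\dots,\lambda_L$ are fixed. Let $D^*(V)$ be the infimum of $\sup_\Gamma D$ over backlog rules whose power gap is at most $1/V$ throughout $\Gamma$.

*Theorem 3:* Suppose $1\le d\le L$ and the eigenvalues of $\operatorname{Cov}(A)$ are at least $\sigma^2>0$ throughout $\Gamma$. Then
$$D^*(V)=\Theta\big(V^{(L+d)/2L}\big).$$

Put $R=V^{(L+d)/2L}$ and $W=\sqrt V$.

*Proof of the lower bound:* Suppose that, along a sequence of values of $V$, some rules have gap at most $1/V$ and backlog at most $\eta R$ throughout $\Gamma$. Use Lemma 2 with $a=b=1$ and $s_V=1/(\eta R)$. Integrating over the $d$ free coordinates and using (2),
$$\int_\Gamma N_V(\lambda)\,d\lambda_1\cdots d\lambda_d\le CV^{-d/2}(\eta R)^L=C\eta^LV^{L/2}.$$
By Fatou's lemma and (4), $\eta$ is at least a positive constant. □

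For $d=L$, the upper bound is [1, Theorem 2]. In the rest of this section $d<L$ and $V$ is large. All estimates are uniform over $\Gamma$.

### A. A Lock and Search Algorithm

Choose $\kappa>0$ so that the box $\prod_l[r_l^-,r_l^+]$, obtained by enlarging $\Gamma$ by $2\kappa$ in all $L$ directions, consists of regular rates. To *serve at rate $r$* in this box means to choose $P$ maximizing $p(r)\cdot\mu(P,S)-\|P\|_1$. By Lemma 1, the mean service is then $r$ and the mean power is $\Phi(r)$.

Write
$$X=(U_1-2R,\dots,U_d-2R),\qquad \rho=|X|,\qquad Y=(U_{d+1},\dots,U_L).$$
Let $\lambda_X$ and $r_X$ be the first $d$ entries of $\lambda$ and $r$.

*Cells.* Put $n=\lceil C_0R/W\rceil$. On each axis of $Y$, place *walls* at $0,W,\dots,nW$. These divide $[0,nW)^{L-d}$ into $n^{L-d}$ half-open cells. An entry at or above $nW$ is assigned to the last interval on its axis.

Label each cell with a *guess* $\hat\lambda$, one of the possible values of $\lambda_X$. Since $(R/W)^{L-d}=(V/R)^d$, a large enough constant $C_0$ lets us place a guess within $R/4V$ of every possible $\lambda_X$.

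*Barriers.* Let $z(y)$ be the distance from $y$ to the nearest wall, with $z(y)=0$ for $y\ge nW$. Let $k$ be a large constant, chosen below, and put $y_0=k/\kappa$. Define
$$\beta(y)=\pm\frac{k}{z(y)+y_0},$$
with the sign pointing toward the midpoint of the interval to which $y$ is assigned. Thus $|\beta|\le\kappa$, and $\beta(y)=-\kappa$ for $y\ge nW$.

*Constants.* Fix an integer $j\ge1$ with $(j+2)\sigma^2\ge K^2+4$. Put $\theta=\kappa/2K^2$ and $\ell=(j+4)\theta^{-1}\log V$.

*Locked slots ($\rho<R$):* Serve at rates
$$r_X=\hat\lambda(Y)+X/V,\qquad r_l=\lambda_l-\beta(U_l)\quad(l>d).$$

*Search slots ($\rho\ge R$):* For $l>d$, use $r_l=\lambda_l$ if $U_l<nW$, and $r_l=\lambda_l+\kappa$ otherwise. For $l\le d$, an *inward push* uses $r_l^+$ if $X_l>0$ and $r_l^-$ otherwise. An *outward push* does the reverse.

- If $\rho>R+\ell$, push inward.
- If $R\le\rho\le R+\ell$, push inward with probability $\kappa/(2\kappa+K)$, and outward otherwise.

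This is a backlog rule, and it uses only the known rates. In locked slots the barriers hold $Y$ in its cell, which preserves the guess. A bad guess lets $X$ drift out to the shell $\rho\approx R+\ell$. There $X$ is trapped while $Y$ wanders among the cells.

### B. Performance Analysis

If $X$ moves by $\xi$, then $\rho$ changes by $\xi\cdot X/\rho$ plus a term in $[0,K^2/2\rho]$. The maximum in (1) cannot affect $X$ unless $\rho>2R-K$, and then it only decreases $\rho$. Hence
$$\Delta\rho\le-\kappa\ \text{ if }\rho>R+\ell,\qquad \Delta\rho\ge\kappa\ \text{ if }R\le\rho\le R+\ell.\tag{14}$$
Also, $\Delta U_l=-\kappa$ whenever $l>d$ and $U_l\ge nW$.

Lemma 3(ii) now gives $D_V=O(R)$. It also shows that the set
$$\mathcal C=\{\rho\le R+2\ell,\ \ U_l\le nW+R\text{ for all }l>d\}$$
has long run probability $1-O(V^{-2})$. It remains to bound the power gap.

For $m\ge2$ and $0\le y\le nW$, let $v=y\bmod W$ and define
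$$F_m(y)=(v+y_0)^{-m}+(W-v+y_0)^{-m}.$$
Continue $F_m$ beyond $nW$ along its tangent from the left. It is nonnegative and Lipschitz uniformly in $V$. The next two lemmas are proved in Appendices B and C.

*Lemma 4:* For each $m\ge2$ and all sufficiently large $k$, in every locked slot and for every $l>d$,
$$\Delta F_m(U_l)\le-(z(U_l)+y_0)^{-m-2}+CW^{-m-2}.\tag{15}$$

*Lemma 5:* If $k$ is a sufficiently large constant, the long run expected fraction of search slots is $O(V^{-2})$.

*Proof of the upper bound in Theorem 3:* Average (15) with $m=2$. In a search slot $F_2$ changes by $O(1)$, so Lemma 5 gives
$$\overline{(z(U_l)+y_0)^{-4}}=O(V^{-2})\qquad(l>d).$$
By Cauchy–Schwarz, $\overline{\beta(U_l)^2}=O(1/V)$.

Call a slot *exceptional* if it is a search slot or if $z(U_l)\le K$ for some $l>d$. Exceptional slots have frequency $O(V^{-2})$. In every other slot, the guess does not change and no service is unused.

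Put $\delta=\hat\lambda(Y)+X/V-\lambda_X$, which equals $r_X-\lambda_X$ in locked slots. Let $C_1$ bound $|\delta|^2$ in those slots. In a slot that is not exceptional, $X$ has mean increment $-\delta$, so
$$\Delta\min(|\delta|^2,C_1)\le-2|\delta|^2/V+K^2/V^2.$$
In an exceptional slot the drift is at most $C_1$. Averaging gives $\overline{|r_X-\lambda_X|^2}=O(1/V)$.

Thus $\overline{|r-\lambda|^2}=O(1/V)$, and the average unused service is $O(V^{-2})$. By (2) and (13), the gap is $O(1/V)$. Replacing $V$ by a constant multiple completes the proof. □

## VI. Conclusions

Under Properties 1 and 2, a controller whose only state is its backlog must pay in delay for what it does not know. In the setting of Theorem 3, each unknown rate multiplies the optimal backlog by $V^{1/2L}$, leading from the square root order of [2] to the linear order of [1]. On a single link whose arrivals have a density, EECA with an offset pays exactly the necessary amount.

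We have not determined whether the constant in (3) is attained for general correlated noise, nor have we found the constant in Theorem 3. Integer-valued arrivals, ON/OFF power sets and multi-hop networks are not covered.

## Appendix A — The Exponential Drift Bound

Here we prove Lemma 3. We have $\theta K\le1/2$, and $e^x\le1+x+x^2$ for $|x|\le1$. If $Z(t)>0$ and $t<\tau$, the conditional mean of $e^{\theta(Z(t+1)-Z(t))}$ is therefore at most $1-\theta h/2$. If $Z(t)\le0$, then $e^{\theta Z(t+1)}\le2$. Thus, before $\tau$,
$$\Delta e^{\theta Z}\le-\tfrac12\theta h\,e^{\theta Z}+2.$$
Optional stopping and Markov's inequality give (i). Iterating the inequality gives (ii). □

## Appendix B — The Barrier

Here we prove Lemma 4. Take $k$ large enough that $y_0\ge2K$. Let $y=U_l$, and let $\xi=A_l-\mu_l$, which has mean $\beta(y)$.

Suppose first that $y<nW$. Let $\tilde F$ be the formula for $F_m$ on the interval containing $y$, extended by $K$ at both ends. The next value of $F_m(U_l)$ is at most $\tilde F(y+\xi)$, for the following reasons.

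- Across an interior wall, $F_m$ decreases while $\tilde F$ continues to increase.
- Beyond $nW$, a tangent lies below the convex function $\tilde F$.
- Near zero, the maximum in (1) raises the backlog, and $\tilde F$ is decreasing.

Taylor's formula gives
$$\Delta F_m\le\tilde F'(y)\beta(y)+C_m(z+y_0)^{-m-2},$$
where $C_m$ depends only on $m$ and $K$. The first term is never positive. If $z\le W/4$ and $V$ is large, it is at most $-\frac12mk(z+y_0)^{-m-2}$. Choosing $mk/2\ge C_m+1$ proves (15) when $z\le W/4$. When $z>W/4$, we have $(z+y_0)^{-m-2}=O(W^{-m-2})$, and (15) again follows.

If $y\ge nW$, then $F_m$ is continuously differentiable within distance $K$ of $y$. The same estimates apply to $F_m$ itself, with $z=0$. □

## Appendix C — The Search

Here we prove Lemma 5. We find an integer $c_1$, independent of $k$, with the following property when $k$ is large enough.

*Claim:* From any search state in $\mathcal C$, with probability at least $V^{-c_1}$, all slots from time $V^{c_1}$ to time $T_2=V^{2c_1+2}$ are locked.

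Let $y^*$ be the center of a cell whose guess is within $R/4V$ of $\lambda_X$. Call this the *correct cell*. If $Y$ is in it and $R/2\le\rho<R$, then
$$\Delta\rho\le\frac R{4V}-\frac\rho V+\frac{K^2}R\le-\frac R{8V},\tag{16}$$
because $R^2/V=V^{d/L}\to\infty$.

For $R/2\le\rho\le R+3\ell$, the increment of $\rho$ has variance at least $\sigma^2/2$ under any service rate. A variable bounded by $K$, with nonpositive mean and second moment at least $\sigma^2/2$, has a negative part of mean at least $\sigma^2/4K$. Hence there is a constant $c_0\in(0,1)$, independent of $k$, such that:

- $\rho$ falls by at least $c_0$ with probability at least $c_0$ if $R\le\rho\le R+3\ell$, or if (16) applies;
- $\rho$ rises by at least $c_0$ with probability at least $c_0$ if $R\le\rho\le R+\ell$.

**Step 1: finding the correct cell.** After at most one slot, with probability at least $c_0$, we have $R+c_0\le\rho\le R+2\ell$. Put $T_1=V^{j+3}$, so that $T_1e^{-\theta\ell}=1/V$. Apply Lemma 3(i) to $R+\ell-\rho$, to $\rho-R-\ell$, and to each $U_l-nW$ with $l>d$. With probability at least $1-e^{-\theta c_0}-o(1)$, the next $T_1$ slots all satisfy
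$$R<\rho<R+3\ell,\qquad U_l<nW+2R\quad(l>d).\tag{17}$$

While (17) holds and $\varrho=|Y-y^*|>W/4$, consider the drift of $\varrho^{-j}$. The first order Taylor term is nonnegative, since any drift of $Y$ points toward $y^*$ coordinate by coordinate. The maximum in (1) can only decrease $\varrho$. The second order term is at least
$$\tfrac j2\,\varrho^{-j-2}\big((j+2)\sigma^2-K^2\big)\ge2\varrho^{-j-2},$$
and the remainder is $O(\varrho^{-j-3})$. So the drift is at least $(CR)^{-j-2}$.

As $0\le\varrho^{-j}\le1$, this phase has expected length at most $(CR)^{j+2}=o(T_1)$. With probability bounded below by a constant, within $T_1+1$ slots we therefore reach a state satisfying (17) and $|Y-y^*|\le W/4$.

**Step 2: leaving the trap.** At most $3\ell/c_0+2$ consecutive falls bring $\rho$ to $R-c_0$ or below. Meanwhile $Y$ moves by $O(\log V)$, so it stays within $W/3$ of $y^*$. These falls have probability at least $V^{-C}$, with $C$ independent of $k$.

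Now fix $c_1$ so that Steps 1 and 2 together take at most $V^{c_1}$ slots and succeed with probability at least $V^{1-c_1}$. Put $m=4c_1+6$, and choose $k$ so that Lemma 4 holds for this $m$ and for $m=2$.

**Step 3: staying locked.** Stop when $\rho\ge R$ or when $z(U_l)\le K$ for some $l>d$. Until then, $Y$ remains in the correct cell.

By (16), Lemma 3(i) applies to $\rho-R/2$ with exponent $\theta_1=R/(16K^2V)$. The probability of stopping for the first reason within $T_2$ slots is at most
$$e^{-\theta_1c_0}+2T_2e^{-\theta_1R/2}\le1-V^{-1/2}.$$
Here we used $\theta_1\sqrt V\to\infty$ and the fact that $\theta_1R$ is a constant multiple of $V^{d/L}$.

Initially $F_m(U_l)=O(W^{-m})$, whereas $F_m\ge(K+y_0)^{-m}$ when $z\le K$. By (15) and optional stopping, the probability of stopping for the second reason within $T_2$ slots is $O(T_2W^{-m})=O(1/V)$. So all $T_2$ slots are locked with probability at least $1/V$. This proves the Claim.

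Finally, consider any window of $T_2$ slots. Let $\tau_1$ be its first search slot with state in $\mathcal C$. Let $\tau_{i+1}$ be the first such slot at or after $\tau_i+V^{c_1}$. By the Claim and the Markov property, each $\tau_i$ is the last one in the window with conditional probability at least $V^{-c_1}$.

The window therefore contains at most $V^{2c_1}$ search slots with state in $\mathcal C$ on average, which is a fraction $V^{-2}$ of its length. States outside $\mathcal C$ add $O(V^{-2})$ in the long run. □
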